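# Convergence of Bayesian model discovery for chaotic maps: exact sample complexity and a sharp noise threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse model discovery infers a governing equation, together with its uncertainty, from a noisy trajectory. We determine how fast this uncertainty can shrink for polynomial maps with a unimodal chaotic attractor. The results allow any degree, an unknown sparsity pattern and any level of Gaussian noise, and they hold for almost every chaotic coefficient vector. The spike-and-slab posterior selects the correct terms and concentrates on a thin slab. Up to subpolynomial factors, we identify the number of observations that is necessary and sufficient for a given thickness. This number has a sharp phase transition. The thickness is $n^{-2+o(1)}$ if and only if the information rate of the measurements is at least half the Lyapunov exponent. At every noise level it is polynomially smaller than $1/n$. Bootstrap ensembles of least-squares fits have spread $n^{-1/2}$ in every direction, so they do not reproduce Bayesian uncertainty for these systems.

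## 1 Introduction

The sparse identification of nonlinear dynamics (SINDy) [1] selects a few terms from a library to explain measured data. Its uncertainty is usually quantified by a bootstrap ensemble [2] or by a posterior with a sparsifying prior [3]. Gao, Fasel, Brunton and Kutz [4] compared the two in a linear regression model and concluded that their Wasserstein distance tends to zero. Since both distributions collapse to a point, this leaves open whether they agree on the scale of the uncertainty. The regression model also omits the main feature of the applications: the data are noisy measurements of a single deterministic orbit.

For such data the basic question is how much any method can learn from $n$ measurements, and whether the posterior learns it. Chaos makes this difficult. The likelihood oscillates on scales exponentially small in $n$, the orbit cannot be recovered from the data, and periodic windows are dense in parameter space.

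We answer the question for chaotic unimodal polynomial maps. Most of the information comes from rare close passes by the turning point. The relevant quantity is how often two independent posterior reconstructions of the orbit both contain such a pass. There are three main results.

1. At every noise level, this frequency determines the sample complexity of learning the symbolic dynamics of the map. The spike-and-slab posterior attains it without knowing the active terms (Theorem 3.1).
2. The best rate is $n^{-2+o(1)}$ exactly up to a critical noise level, at which the information rate equals half the Lyapunov exponent (Theorem 4.1).
3. Bootstrap ensembles differ from the posterior on their own scale, even when given the true terms and an arbitrary bias correction (Corollary 5.1).

Section 2 gives the model and earlier work. Sections 3–5 state the results, and the proofs are in the Appendix.

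## 2 Background

### 2.1 Bayesian sparse identification of a map

We observe $y_0,\dots,y_{n-1}$, where

$$x_{t+1}=F_\xi(x_t)=\sum_{k=0}^{\bar k}\xi_kx_t^k,\qquad y_t\sim\mathcal N(x_t,\sigma^2)\ \text{independently},$$

and $\sigma>0$ is known. As in [3], the posterior $\Pi_n$ uses the likelihood of the deterministic orbit. The prior gives each support $S\subset\{0,\dots,\bar k\}$ positive probability, with a positive density on $\mathbb R^S$. Independently, it gives $x_0$ a positive density on $\mathbb R$.

### 2.2 Inference from noisy chaotic orbits

Berliner [5] described the irregularity of chaotic likelihoods. Lalley [6] showed that Gaussian noise can make consistent denoising impossible. Maximum likelihood is consistent for classes of uniformly hyperbolic systems [7], and the survey [8] describes how little else is known. Recent SINDy theory treats convergence of a regularized fit [9] and post-selection inference [10].

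Rates faster than $n^{-1/2}$ have long been observed. Hung [11] attributed them to close passes by the turning point and predicted the rate $n^{-2}$ from shadowing arguments and simulations. Horbelt and Timmer [12] also found such scaling laws numerically. The closest rigorous results are Ruelle's description of the square-root spikes of the invariant density [13] and its nearly $1/2$-Hölder dependence on the parameter [14]. We follow these spikes through the Bayesian filter.

### 2.3 Chaotic unimodal maps

Let $\xi$ have support $S$, write $F=F_\xi$, and let $c$ be a turning point. Put $c_j=F^j(c)$, and let $K$ be the interval with endpoints $c_1,c_2$. We call $\xi$ *chaotic* under the following conditions.

**(A.1)** $F(K)=K$, and $F$ is topologically mixing with negative Schwarzian derivative on $K$. Its only critical point in $K$ is the interior point $c$, and $F''(c)\ne0$.

**(A.2)** The orbit $(c_j)$ is equidistributed for an invariant probability $\mu=\rho\,dx$, and
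$$j^{-1}\log|(F^j)'(c_1)|\to\lambda=\int\log|F'|\,d\mu>0.$$

**(A.3)** The vector $v=\sum_{k\ge0}\nabla_{\xi_S}F(c_k)/(F^k)'(c_1)$ is nonzero.

These conditions are typical. In an analytic unimodal family in which regular maps are dense, almost every parameter satisfying (A.1) also satisfies (A.2) and (A.3) [15,16]; see also [14]. Such parameters have positive measure near the logistic family, for any support containing $x$ and $x^2$ [17,18].

We use the following standard consequences of (A.1) and (A.2) [18–22]. Here $\mathcal L$ pushes densities forward by $F$, and a *lap* of $F^k$ is a maximal subinterval of $K$ on which $F^k$ is monotone. For some $b,C>0$,

$$\rho\ge b\text{ on }K,\qquad \rho\in L^{3/2},\qquad\text{laps of }F^k\text{ have length}\le Ce^{-bk},\tag{1}$$

$$\Big\|\mathcal L^k\psi-\rho\int\psi\Big\|_1\le Ce^{-bk}\|\psi\|_{BV}.\tag{2}$$

Up to a null set, the chaotic vectors form a countable union of compact *uniform sets* $G$, on which the constants are uniform (Appendices A and B). We write $P_\xi$ for the law of the stationary process with $x_0\sim\mu$.

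## 3 Convergence of the Bayesian posterior

The *kneading sequence* $w_j(\xi)=\operatorname{sign}(c_j-c)$, $j\ge1$, determines which left–right patterns the dynamics can produce. For $\xi'$ near $\xi$ it is defined using the turning point that continues $c$. Set

$$h(\delta)=E_\xi\Big[P_\xi\big((x_0-c)^2\le\delta\ \big|\ y_t,\ t\in\mathbb Z\big)^2\Big],\qquad N(L)=\frac1{h(e^{-\lambda L})}.$$

Thus $h(\delta)$ is the probability that two conditionally independent reconstructions of $x_0$ both lie within $\sqrt\delta$ of $c$. The next theorem says that learning $L$ symbols takes $N(L)e^{o(L)}$ observations.

**Theorem 3.1.** *Fix $S$, $\sigma>0$ and $\varepsilon>0$.*

*(i) For almost every chaotic $\xi\in\mathbb R^S$, if $n\ge e^{\varepsilon L_n}N(L_n)$, then $P_\xi$-almost surely*

$$\Pi_n\Big(\operatorname{supp}\xi'=S,\ \ |\xi'-\xi|\le n^{-1/2+\varepsilon},\ \ w_j(\xi')=w_j(\xi)\text{ for all }j\le L_n\Big)\to1.$$

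*(ii) Let $L_n(\xi)$ be measurable with $n\le e^{-\varepsilon L_n}N(L_n)$. For any sequence of estimators, possibly randomized, the $P_\xi$-probability of identifying $w_1,\dots,w_{L_n}$ tends to zero in Lebesgue measure on bounded sets of chaotic $\xi\in\mathbb R^S$.*

Symbols translate into coefficient accuracy as follows.

**Lemma 3.2.** *Fix $b>0$. If $\xi,\xi'\in G$, $|\xi-\xi'|=\delta\to0$ and $|\langle v,\xi-\xi'\rangle|\ge b\delta$, then their kneading sequences first differ at time $(1+o(1))\lambda^{-1}\log(1/\delta)$.*

The proof of Theorem 3.1 shows that the posterior concentrates on a uniform set containing $\xi$. It therefore lives on a possibly curved slab of thickness $e^{-\lambda L_n(1+o(1))}$ in the direction $v$.

Theorem 3.1 rests on matching bounds for the Hellinger distance. Let $H_m^2=\int(\sqrt p-\sqrt{p'})^2$, where $p,p'$ are the densities of $m$ consecutive observations under $\xi,\xi'$.

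**Proposition 3.3.** *There is $C$ such that, for each small $\varepsilon>0$, all sufficiently small $\delta$, and all $\xi,\xi'\in G$:*

*(a) $|\xi-\xi'|\le CH_2$.*

*(b) If the kneading sequences differ by time $(1-\varepsilon)\lambda^{-1}\log(1/\delta)$ and $m\ge2\delta^{-\varepsilon}$, then $H_m^2\ge\delta^{C\varepsilon}h_\xi(\delta)$.*

*(c) If $|\xi-\xi'|\le\delta$, then $H_n^2\le n\delta^{-C\varepsilon}\big(h_\xi(\delta)+h_{\xi'}(\delta)\big)$ for every $n$.*

The main step is (b). After a possible close pass, the conditional density of the state has a spike at $c_L$, and a wrong model puts it elsewhere. We detect the spike through the noise with a nearly unbiased estimator of the Cauchy transform of this density. The estimator is built from complex orbits that escape to infinity.

## 4 The noise threshold

The information rate of the measurements is

$$\mathcal I(\sigma)=\lim_{M\to\infty}\frac1M\,I(x_0;y_0,\dots,y_{M-1}).$$

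It is concave and nondecreasing in $\sigma^{-2}$ [23], and tends to $0$ as $\sigma\to\infty$. The signs of $x_t-c$ have entropy rate $\lambda$ [24], so Fano's inequality gives $\mathcal I(0+)\ge\lambda$. Hence $\mathcal I$ is positive and continuous, and
$$\{\sigma:\mathcal I(\sigma)\ge\lambda/2\}=(0,\sigma_c]\quad\text{for some }0<\sigma_c<\infty.$$

**Theorem 4.1.** *For almost every chaotic $\xi$ and every $\sigma>0$,*

$$\frac\lambda2\le\liminf_{L\to\infty}\frac{\log N(L)}L\le\limsup_{L\to\infty}\frac{\log N(L)}L\le\max\Big\{\frac\lambda2,\ \lambda-\mathcal I(\sigma)\Big\}.$$

*If $\mathcal I(\sigma)<\lambda/2$, the first inequality is strict.*

For $\sigma\le\sigma_c$, the optimal thickness is therefore $n^{-2+o(1)}$. For $\sigma>\sigma_c$, the posterior attains $n^{-\lambda/(\lambda-\mathcal I)+o(1)}$ or better, while no method attains $n^{-2+\eta}$ for some $\eta>0$.

The threshold has a simple interpretation. A pass that follows the critical orbit for $L$ steps has probability about $e^{-\lambda L/2}$. The measurements favour it by a likelihood ratio of about $e^{\mathcal IL}$. Typical passes can be recognized when the second factor compensates for the first.

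## 5 Connection to ensemble uncertainty quantification

An ensemble resamples the pairs $(y_t,y_{t+1})$ with replacement and applies thresholded least squares. A replicate that selects $S$ is the least-squares fit on $S$. We give the ensemble the true support, and let $\mathcal E_n$ be the bootstrap law of that fit, translated by any data-dependent vector.

**Corollary 5.1.** *For almost every chaotic $\xi$, almost surely, $\liminf_n\sqrt n\,\mathcal W_2(\mathcal E_n,\Pi_n)>0$.*

The ensemble has spread $n^{-1/2}$, so the discrepancy is at least of the order of the uncertainty it reports. Bias correction cannot remove it.

## 6 Conclusion and discussion

For chaotic unimodal polynomial maps, the posterior selects the correct terms and learns the symbolic dynamics with optimal sample complexity at every noise level. It uses information in rare stretches of length about $\log n$, which regression on consecutive pairs discards.

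Several questions remain open. Above $\sigma_c$ we do not prove that $L^{-1}\log N(L)$ converges. We do not prove that $n^{-1/2}$ is optimal along the slab, and we give no efficient posterior sampler. The proofs are one-dimensional. In higher dimensions, tangencies between stable and unstable directions are natural candidates for the role of the turning point.

## Appendix A. Notation

By reflection, assume that $c$ is a maximum. By the theorems of Egorov and Lusin, almost all chaotic vectors lie in countably many compact sets $G$ on which:

- $c,\lambda,v$ are continuous, and the active coefficients are bounded away from zero;
- the displayed limit in (A.2) and the constants in (1)–(2) are uniform;
- $|\langle v,e\rangle|\ge b$ for a fixed unit vector $e$.

The constants $b,C$ may depend on $G$ and $\sigma$ and may change between lines. In an exponent $C\varepsilon$, the constant is independent of $\varepsilon$. We let $\delta\to0$ and put $T=\log(1/\delta)$. The letter $B$ denotes a deterministic factor $\delta^{-o(1)}$, uniform on $G$, which may also change between lines. *Negligible* means smaller than every power of $\delta$. We write $\mathbb D(a,R)$ for a complex disc and $\mathcal C_r=\{(x_0-c)^2\le r\}$.

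We record two consequences of (1)–(2). For an interval $W\subset K$,
$$b|W|\le\mu(W)\le\mu(F^kW)\le C|F^kW|^{1/3}.$$
For small $b$, the neighbourhood $K^+=[F(c_1+b),c_1+b]$ is forward invariant and $F^2K^+\subset K$. Since $|W|\le C|F^2W|^{1/4}$, every interval $W\subset K^+$ satisfies

$$|W|\le C|F^kW|^{1/12},\qquad\text{and}\quad|W|\le Ce^{-bk}\text{ if }F^k\text{ is monotone on }W.\tag{3}$$

Next apply (2) to $1_I/|I|$ for an interval $I\subset K$. After $C\log(C/|I|)$ steps, the image of $I$ contains $c$ and its right preimage. Two steps later it is $K$. Thus

$$F^gI=K\quad\text{and}\quad\mathcal L^g1_I\ge C^{-g}\text{ on }K,\qquad\text{for }g\ge C\log(C/|I|).\tag{4}$$

## Appendix B. Lemmas on the dynamics and proof of Lemma 3.2

The first lemma is the binding argument of Benedicks and Carleson [17].

**Lemma B.1.** *Let $\xi\in G$, $1\le L\le CT$ and $\max\{|\xi'-\xi|,(x-c)^2\}\le\delta^\varepsilon e^{-\lambda L}$. Then $|F_{\xi'}^j(x)-c_j|\le\delta^{\varepsilon/2}$ for $1\le j\le L$. Products of derivatives over these times agree along the two orbits up to a factor $1+o(1)$. In particular,*

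$$|F^L(x)-c_L|=\delta^{o(1)}e^{\lambda L}(x-c)^2,\qquad\nabla c_j(\xi')=(F^{j-1})'(c_1)\,v_j,$$

*where the $v_j$ are bounded and $v_L\to v$ as $L\to\infty$.*

*Proof.* By (A.2), $|(F^j)'(c_1)|=\delta^{o(1)}e^{\lambda j}$, and hence $|c_j-c|\ge1/B$ for $1\le j\le L$. While the distance $e_j$ between the orbits is at most $\delta^{\varepsilon/2}$,
$$e_{j+1}\le(1+\delta^{\varepsilon/3})|F'(c_j)|e_j+C|\xi'-\xi|.$$
Therefore $e_j\le Be^{\lambda j}(|\xi'-\xi|+(x-c)^2)\le B\delta^\varepsilon$, which closes the induction. The remaining claims follow from the chain rule: $v_j$ is $1+o(1)$ times the partial sum in (A.3), evaluated at $\xi'$. ∎

*Proof of Lemma 3.2.* Take $L=\lfloor(1-\varepsilon)T/\lambda\rfloor$, and write $c_j'=c_j(\xi')$. By Lemma B.1 the symbols agree up to time $L$, and $|c_L-c_L'|=\delta^{\varepsilon+o(1)}$. By (3), the $F$-orbits of these two points lie on opposite sides of $c$ within $C\varepsilon T$ steps. During that time, the $F$-orbit of $c_L'$ is within $\delta^{1-C\varepsilon}$ of its $F_{\xi'}$-orbit, which stays $1/B$ from its turning point. So the symbols differ by time $L+C\varepsilon T$. Let $\varepsilon\to0$. ∎

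**Lemma B.2.** *For almost every $\xi\in G$, $\min_{0\le i<j}|c_i-c_j|=e^{-o(j)}$.*

*Proof.* On a line parallel to $e$, cover $G$ with overlap at most two by intervals of radius $e^{-(\lambda+\varepsilon)j}$ centred in $G$. Let $j$ be large and $i\le(1-\varepsilon)j$. By Lemma B.1, the derivative of $c_j-c_i$ on each interval has modulus at least $e^{(\lambda-\varepsilon)j}$. So $|c_j-c_i|\le e^{-3\varepsilon j}$ on at most a fraction $e^{-\varepsilon j}$ of it. By Borel–Cantelli and Fubini, almost every $\xi$ has only finitely many such pairs $(i,j)$.

If $k=j-i<\varepsilon j$, choose $t$ with $tk\in[2\varepsilon j,3\varepsilon j]$. The previous case applies to $(i,i+tk)$, and $|c_{i+tk}-c_i|\le tC^{3\varepsilon j}|c_j-c_i|$. Hence $|c_j-c_i|\ge e^{-C\varepsilon j}$. ∎

We refine the sets $G$ so that Lemma B.2 holds uniformly. Choose $J$ with $J/T\to\infty$ so slowly that $c_0,\dots,c_J$ are $\kappa$-separated, where $\kappa=\delta^{o(1)}\to0$. Put $Z=\{c_1,\dots,c_J\}$.

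**Lemma B.3.** *Let $W_0=(a-R,a+R)$, with $R$ below a small constant. For $1\le k\le m$, let $W_k$ be a component of $F^{-1}W_{k-1}$ in $K^+$ that meets $K$.*

*(a) If none of $W_1,\dots,W_m$ contains $c$, the inverse branches $\psi_k:W_0\to W_k$ extend univalently to $\mathbb D(a,R/2)$.*

*(b) Suppose that only $W_j$ contains $c$, and that $c_j=a$. For a sign $\varsigma$ depending only on $j$, there are analytic branches $\Psi_k$ on $|s|^2<R/2$ with $F^k\Psi_k(s)=a+\varsigma s^2$. They map real $s$ into $W_k$ and are univalent for $k\ge j$.*

*The images of $\mathbb D(a,R/4)$, respectively of $\{|s|^2<R/4\}$, have diameter at most $Ce^{-bk}$.*

*Proof.* Write $F=c_1-\phi^2$, with $\phi$ real and univalent on a complex neighbourhood of $K$. We use shrinking neighbourhoods [25]: at step $k$, reduce the radius of the domain by the fraction $1/(10k^2)$. By Koebe's theorem and (3), the image then has diameter at most
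$$Ck^4|W_k|\le Ck^4\min(e^{-bk},R^{1/12}),$$
which is uniformly small. So the next branch $\phi^{-1}(\pm\sqrt{c_1-\psi_k})$ is defined and univalent, provided $\psi_k$ omits $c_1$.

A real univalent map of a symmetric disc takes real values only at real points. Hence $\psi_k$ omits $c_1$ unless $c\in W_{k+1}$. At that step in (b), $c_1-\psi_{j-1}(a+\varsigma s^2)$ has an odd univalent square root, which is real for the appropriate sign. The induction then continues in the variable $s$. The diameter bound follows from Koebe's theorem and (3). ∎

**Lemma B.4.** *Suppose $x_0,\dots,x_{k-1}\in K$ stay at distance at least $\eta$ from $c$. Let $V$ be the lap of $F^k$ containing $x_0$. Then $|(F^k)'(x_0)|\ge b\eta^{12}/|V|$. If $\eta\ge\delta$, then also $|(F^k)'(x_0)|\ge\eta/B$.*

*Proof.* By (3), the interval of radius $b\eta^{12}$ about $x_k$ pulls back without meeting $c$. By Lemma B.3 and Koebe's theorem, its pullback contains an interval of radius $b\eta^{12}/|(F^k)'(x_0)|$ about $x_0$. The half facing $c$ lies in $V$. This proves the first bound.

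Let $s<k$ be the last time with $|x_s-c|\le\kappa/2$. The first bound gives a factor $1/B$ after time $s$, or for the whole orbit if there is no such time. Also $|F'(x_s)|\ge b\eta$. The open interval of radius $\kappa/2$ about $x_s$ misses $Z$. Its first pullback containing $c$ would therefore have depth $j>J$, forcing $|x_{s-j}-c|\le Ce^{-bJ}<\delta$. So there is no such pullback, and $|(F^s)'(x_0)|\ge b\kappa$. ∎

## Appendix C. Lemmas on the filter

A *filter* $\pi$ is the conditional density of $x_0$ given the observations at a finite set of negative times. All estimates are uniform in that set. By stationarity they hold at every time.

**Lemma C.1.** *Let $a\in K$ and $R=\min\{\kappa,\operatorname{dist}(a,Z\setminus\{a\})\}$. On $|x-a|<R/4$, up to an error of negligible expected $L^1$ norm,*

$$\pi(x)=A(x)+\frac{\Sigma(x)}{\sqrt{|x-a|}}\,1\{\varsigma(x-a)>0\}.$$

*The functions $A,\Sigma$ depend on the observations, are analytic on $\mathbb D(a,R/4)$, and are bounded there by $B/R$. Moreover, $\sup|\Sigma|\le B\Sigma(x)$ for every real $x$ in this disc. The second term vanishes unless $a=c_j\in Z$. In that case it is the contribution of orbits for which $x_{-j}$ lies in the pullback $W_j$ containing $c$.*

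*Proof.* Start the orbit at a remote time $-m$, uniformly on an interval $I_0$ interior to $K$. By (2), this changes the law negligibly when $m$ is large enough. Pull back $(a-R,a+R)$ along the orbit. Discard the orbit if $W_m\not\subset I_0$, or if $c\in W_k$ for some $k>J$.

A pullback of depth $k\le J$ can contain $c$ only if $c_k=a$, so at most one does. The first deeper pullback containing $c$ thus consists of at most four monotone pieces. It forces $|x_{-k}-c|\le Ce^{-bk}$. The law of $x_{-k}$ is at most $C\mu$, so by (1) these events have total probability at most $Ce^{-bJ}$. The other discarded orbits start within $Ce^{-bm}$ of $\partial I_0$. Both probabilities are negligible.

Lemma B.3 applies to each remaining component. Let $\varphi_\sigma$ be the noise density. In case (b), put
$$g(s)=\pm\Psi_m'(s)\prod_k\varphi_\sigma(y_{-k}-\Psi_k(s)),$$
with the product over observed times and the sign making $g$ positive on the real axis. The component contributes a constant times $(g(s)+g(-s))/(2s)$ to the joint density at $a+\varsigma s^2$. The numerator is analytic in $s^2$. In case (a), the contribution is the analytic function defined like $g$, with $\psi_k$ in place of $\Psi_k$.

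By Koebe's theorem and the diameter bound, $|g(s)|\le Ce^{C\Xi}g(s')$ for complex $s$ and real $s'$ in the smaller disc, where
$$\Xi=\sum_ke^{-bk}(1+|y_{-k}|).$$
The same holds in case (a). The event $\Xi>T^{3/4}$ is negligible, and on it we set $A=\Sigma=0$. Otherwise $e^{C\Xi}\le B$. Sum over components and normalize. The comparison with real values survives summation. Since the total mass is at most one, it also gives the bound $B/R$. ∎

Taking $a=c$ and no observations gives, together with (1),

$$b\sqrt\delta\le P(\mathcal C_\delta)\le B\sqrt\delta,\qquad b\delta\le h(\delta)\le B\sqrt\delta.\tag{5}$$

We can cover $K$ by $B$ intervals $|x-a|<R/16$ with $R\ge\kappa/16$. Consequently, up to negligible error, $\pi(x)\le B\operatorname{dist}(x,Z)^{-1/2}$. After enlarging $B$, outside a negligible event,

$$\int\min(B,\pi)\ge3/4.\tag{6}$$

**Lemma C.2.** *(a) $E\int_K(1/B-\pi)_+$ is negligible for a suitable $B$.*

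*(b) Let $M\ge\delta^{-\varepsilon}$, and obtain $\pi'$ from $\pi$ by dropping the observations before time $-M$. Then $E\|\pi-\pi'\|_1$ is negligible.*

*Proof.* Fix $k$. Let $D=\pi-r\pi'$ for two filters and any $|r|\le2$. We first show that, outside a negligible event, if $\|D\|_1\ge\delta^k$, there are an interval $I\subset K$ and a real $\gamma$ with

$$|I|\ge1/B,\qquad|\gamma|\ge\|D\|_1/B,\qquad\|D-\gamma1_I\|_1\le\|D\|_1-|\gamma||I|+\text{negligible}.\tag{7}$$

Replace the filters by their local forms. On one side of one covering interval, $s\mapsto2sD(a\pm s^2)$ has modulus at least $\|D\|_1/B$ somewhere in $[0,\sqrt R/4]$. This function is analytic and bounded by $B$ on $|s|<\sqrt R/2$. Its Taylor polynomial of degree $O(kT)$ approximates it within $\delta^{k+1}$ on that segment. By Markov's inequality for polynomials, it keeps one sign and a quarter of its maximal modulus on a segment of length $1/B$. This proves (7).

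Choose $g=o(T)$ so that (4) applies to all these intervals.

(a) Apply (7) with $r=0$ at time $-g$, and then (4). The intervening observations change the relative weights of orbits by at most $\exp(C\sum_{-g\le t<0}(1+|y_t|))$. Since $g=o(T)$, this is at most $B$ outside a negligible event.

(b) Let $\pi_t,\pi_t'$ be the two filters at time $t\in[-M,0]$, and put
$$d_t=\min_r\|\pi_t-r\pi_t'\|_1.$$
The minimizer satisfies $|1-r|\le d_t\le1$, so $\|\pi_t-\pi_t'\|_1\le2d_t$. Let $D$ be the minimizing difference.

Let $y$ denote the observations available in the next $g$ steps. Let $\mathcal A_y$ multiply a density by their likelihood and push it forward $g$ steps. The predictive density of $y$ is $\|\mathcal A_y\pi_t\|_1$, and $\pi'_{t+g}\propto\mathcal A_y\pi_t'$. Hence

$$E[d_{t+g}\mid\text{past}]=\int\min_s\|\mathcal A_yD-s\pi_{t+g}'\|_1\,dy\le d_t.\tag{8}$$

Put $\omega(y)=\prod_i\min_{x\in K}\varphi_\sigma(y_i-x)$. Then $\int\omega\ge b^g\ge1/B$, and $\mathcal A_y1_I\ge\omega(y)/B$ on $K$. Suppose $\pi'_{t+g}$ satisfies (6). Taking $s=\omega(y)/B$ with a larger $B$ gives

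$$\|\mathcal A_y1_I-s\pi'_{t+g}\|_1=\|\mathcal A_y1_I\|_1+s-2\int\min(\mathcal A_y1_I,s\pi'_{t+g})\le\|\mathcal A_y1_I\|_1-\frac s2.$$

Since $\omega$ lies below the predictive density, the remaining $y$ have negligible expected $\omega$-mass. Insert $D=\gamma1_I+(D-\gamma1_I)$ into (8) and use (7). This yields
$$Ed_{t+g}\le(1-1/B)Ed_t+2\delta^k.$$
After $\lfloor M/g\rfloor$ iterations, $Ed_0\le B\delta^k$. The exponent $k$ was arbitrary. ∎

**Lemma C.3.** *Let $M=\lceil\delta^{-\varepsilon}\rceil$, $L\ge1$ and $\delta\le r\le\delta^\varepsilon e^{-\lambda L}$. Put $Y=(y_{-M},\dots,y_{L-1})$. Let $\Sigma_L$ be the value $\Sigma(c_L)$ in Lemma C.1 for the filter of $x_L$ given $Y$. Then*

$$B^{-1}re^{\lambda L}E\Sigma_L^2\le E[P(\mathcal C_r\mid Y)^2]\le h(r)\le BE\Sigma_L^2.\tag{9}$$

*Consequently,*

$$h(r)\le B(r/\delta)h(\delta)\qquad\text{for all }r\ge\delta.\tag{10}$$

*Proof.* Let $\tilde\pi\le\pi$ be the part of the filter coming from $\mathcal C_r$. By Lemma B.1, up to negligible error, it is bounded above by the spike term, and below by that term restricted to $|x-c_L|\le re^{\lambda L}/B$. Integration gives the first inequality. Negligible errors are absorbed because $P(\mathcal C_r)^2\ge b\delta$. The second inequality is Jensen's.

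For the third, note that for any data $X$,

$$E[P(\mathcal C_r\mid X)^2]=\sup_{0\le u\le1}E[2u(X)1_{\mathcal C_r}-u(X)^2].\tag{11}$$

This quantity is therefore Lipschitz in the joint law for total variation. Revealing $x_L$ makes the observations from time $L$ onward redundant. By Lemma C.2(b), those before $-M$ can be dropped. Thus $h(r)\le E\int\tilde\pi^2/\pi$, up to negligible error.

Put $u=\tilde\pi/\pi$ and $t=|x-c_L|$. By Lemma C.2(a), up to negligible expected error,
$$\int\frac{\tilde\pi^2}{\pi}=\int(2u\tilde\pi-u^2\pi)\le\int\Big(\frac{2uB\Sigma_L}{\sqrt t}-\frac{u^2}B\Big)\le B\Sigma_L^2\int_{\delta^4}^1\frac{dt}t+B\delta^2.$$
This proves (9).

For $r\le\delta^{2\varepsilon}$, choose $L$ maximal and apply (9) to both $r$ and $\delta$. This gives $h(r)\le B\delta^{-\varepsilon}(r/\delta)h(\delta)$. For larger $r$, (5) gives $h(r)\le C\delta^{-2\varepsilon}(r/\delta)h(\delta)$. Since $\varepsilon$ is arbitrary, (10) follows. ∎

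## Appendix D. Proof of Proposition 3.3

Primes on expectations, norms and critical orbits refer to $\xi'$. For a statistic $U$ of $m$ observations, Cauchy–Schwarz gives

$$|EU-E'U|\le H_m(\|U\|_2+\|U\|_2').\tag{12}$$

Every polynomial in the states has an unbiased polynomial estimator, obtained by replacing powers by Hermite polynomials.

### Part (a)

Apply (12) to the estimators of $x_0^k(x_1-F_{\xi'}(x_0))$, $0\le k\le\bar k$. Their means are zero under $\xi'$ and $\int x^k(F_\xi-F_{\xi'})\,d\mu$ under $\xi$. The moment matrix of $\mu$ is uniformly invertible by (1). ∎

### Part (b)

Put $d=|\xi-\xi'|$ and $H=H_m$. If $d\ge\delta^{1/4}$, use (a) and (5). Otherwise let $L$ be the first time with $|c_L-c_L'|\ge\delta^\varepsilon$. Since the critical orbit stays $\kappa$ from $c$, we have $3\le L\le(1-\varepsilon)T/\lambda$. Also $|c_L-c_L'|\le C\delta^\varepsilon$.

*Step 1: an escaping disc.* Fix a large $R_*$ such that $|F(z)|\ge|z|^{3/2}$ for $|z|\ge R_*$. Let $j=L+\lceil2\varepsilon T/\lambda\rceil$. An interval of length $\kappa^2$ about $c_j$ covers $K$ in $g=o(T)$ steps, so $|(F^g)'|\ge b\kappa^{-2}$ somewhere on it. By Cauchy's estimate, some point of $\mathbb D(c_j,\kappa/8)$ leaves $\mathbb D(0,2R_*)$ within $g$ steps. Derivatives are bounded before its first exit. Hence a disc of radius $1/B$ about it leaves $\mathbb D(0,R_*)$.

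Pull this disc back along $c_L,\dots,c_j$. Lemma B.3(a) applies by separation, and the inverse branch has derivative $\delta^{2\varepsilon+o(1)}$. We obtain $\zeta$ with
$$\theta:=|\zeta-c_L|=\delta^{2\varepsilon+o(1)},\qquad|F^\ell|\ge\delta^{-10}\text{ on }\mathbb D(\zeta,\theta/B),$$
for some $\ell\le C\varepsilon T$. This disc misses $K$, so $|\operatorname{Im}\zeta|\ge\theta/B$.

*Step 2: estimating the Cauchy kernel.* For $z$ in this disc, put $z_t=F^t(z)$. Let $\widehat F(y,z)$ be the unbiased polynomial estimator of $(F(x)-F(z))/(x-z)$, and define
$$U_z=-\frac1{z_\ell}\prod_{t<\ell}\widehat F(y_{L+t},z_t).$$
Under $\xi$, the conditional mean telescopes:
$$E[U_z\mid x_L]=\frac{1-x_{L+\ell}/z_\ell}{x_L-z}.$$

We have $(1+|z_t|)^{\deg F-1}\le C(1+|z_{t+1}|)/(1+|z_t|)$. So the conditional $L^2$ norm of $U_z$ is at most $C^\ell$ under both laws. The orbits of $x_L$ under the two maps stay within $C^\ell d$, so the two conditional means differ by at most $C^\ell d$.

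Fix $k=\lceil7/\varepsilon\rceil$ and integrate over a circle of radius $\theta/B$ about $\zeta$:
$$U=\frac{\theta^k}{2\pi i}\oint\frac{U_z\,dz}{(z-\zeta)^{k+1}},\qquad\Phi(x)=\frac{\theta^k}{(x-\zeta)^{k+1}}.$$
The conditional $L^2$ norm of $U$ is at most $\delta^{-C\varepsilon}$. Its conditional mean is $\Phi(x_L)+O(\delta^5)$ under $\xi$. Under $\xi'$ there is an additional error of at most $\delta^{-C\varepsilon}d$.

*Step 3: isolating the spike.* Apply Lemma C.1 at $a=c_L$ to the filter given $Y$, under each law. In both cases $R\ge\delta^\varepsilon$. On $|x-a|<R/8$, move the integral of $A\Phi$ to the semicircle opposite $\zeta$. This integral, and the integral of $\pi\Phi$ outside the segment, are at most $B(\theta/R)^k/R\le\delta^5$. The $L^1$ errors remain negligible because $|\Phi|\le B/\theta$ on $\mathbb R$.

Under $\xi'$ there is no spike at $a$. Under $\xi$, Cauchy's estimate gives $\Sigma(a+\varsigma t)=\Sigma_L(1+O(Bt))$. The spike therefore contributes $\Sigma_L(\Gamma+O(B\sqrt\theta))$, where
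$$\Gamma=\int_0^\infty t^{-1/2}\Phi(a+\varsigma t)\,dt,\qquad|\Gamma|=\operatorname{Beta}(\tfrac12,k+\tfrac12)\,\theta^{-1/2}\to\infty.$$

Apply (12) to $\Sigma_L(Y)U$, using the function $\Sigma_L$ defined under $\xi$. This statistic uses at most $2\delta^{-\varepsilon}$ observations. Put $s=E\Sigma_L^2$. Since $\Sigma_L\le B$, we have $\|\Sigma_L\|_2'\le\sqrt s+BH$. With $d\le CH$, we obtain
$$s\le\delta^{-C\varepsilon}H(\sqrt s+H)+B\delta^5.$$
By (9) and (5), $s\ge h(\delta)/B\ge\delta/B$. The last term can be absorbed, and $H^2\ge\delta^{C\varepsilon}h(\delta)$ follows. ∎

### Part (c)

*Step 1: one window.* Let $M=\lceil\delta^{-\varepsilon}\rceil$, $m=2M$ and $\Delta=\delta^{1-3\varepsilon}$. Start both maps from the density $\nu\propto\exp(-1/\operatorname{dist}(x,\partial I_0))$ on an interval $I_0$ interior to both attractors. Observe times $M,\dots,m$. By (2), the observation densities differ negligibly from the stationary densities $p,p'$. We may discard initial points within $T^{-2}$ of $\partial I_0$, and observations with some $|y_t|>T$.

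Take an $F$-orbit with $\eta=\min_{t<m}|x_t-c|\ge\sqrt\Delta$. Interpolate by $F_u=F_{\xi+u(\xi'-\xi)}$, and continue the orbit in $u$ with $x_m$ fixed. Then
$$\frac{dx_t}{du}=-\sum_{k=1}^{m-t}\frac{(\partial_uF_u)(x_{t+k-1})}{(F_u^k)'(x_t)}.$$
While derivative products remain within a factor two of their initial values, Lemma B.4 bounds each displacement by $Bm\delta/\eta$. These displacements change the products by a relative amount $Bm^2\delta/\eta^2=o(1)$. So the continuation reaches $u=1$ and preserves the left–right itinerary.

The resulting map of initial points is injective, since an itinerary and an endpoint determine an orbit. Its Jacobian, the ratio of initial densities and the likelihood ratio are all $1+O(Bm^2\delta/\eta^2)$. Put $\omega=\min(1,\Delta/\eta^2)$. Changing variables and using $\nu\le C\rho$ gives
$$(p-p')_+\le Cp\,E[\omega\mid y]+\text{a negligible }L^1\text{ error}.$$

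Now $\omega\le\sum_{t<m}\sum_r2(\Delta/r)1\{(x_t-c)^2\le r\}$, where $r$ runs over $O(T)$ values $2^i\Delta$. By (10),
$$\|E[\omega\mid y]\|_2\le2m\sum_r(\Delta/r)\sqrt{h_\xi(r)}\le\delta^{-C\varepsilon}\sqrt{h_\xi(\delta)}.$$
Since $(p-p')_+/p\le1$, this gives $\int(p-p')_+^2/p\le\delta^{-C\varepsilon}h_\xi(\delta)$. Exchanging the two maps,
$$H_{M+1}^2\le\delta^{-C\varepsilon}(h_\xi(\delta)+h_{\xi'}(\delta)).$$

*Step 2: the whole record.* Replace each observation process by the order-$M$ Markov chain with the same $(M+1)$-dimensional marginal. By Lemma C.2(b), this costs $n$ times a negligible amount in total variation.

Squared Hellinger distance is subadditive for these chains [26]. Indeed, let $\alpha_j=1-H_j^2/2$ be the affinity of $j$ observations. Cauchy–Schwarz over the older observations shows that appending one observation lowers the affinity by at most $\alpha_M-\alpha_{M+1}\le H_{M+1}^2/2$. Summing proves (c), with the negligible terms absorbed by (5). ∎

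## Appendix E. Proof of Theorem 3.1

### Part (i)

*An estimator.* Fix $G$ and a small $\gamma>0$, and put $m=\lceil n^\gamma\rceil$. From the second half of the data take $k\asymp n/m$ windows of length $m$, separated by gaps of length $m$. By Lemma C.2(b), they are within $n^{-2}$ of independent in total variation. Let $\hat\xi_n$ maximize the product of their stationary likelihoods over an $n^{-10}$-net of $G$ of polynomial size.

Replacing the true parameter by its nearest net point costs at most $n^{-3/2}$, by Proposition 3.3(c) and (5). For independent windows, a competitor has at least the true likelihood with probability at most $\exp(-kH_m^2/2)$. A union bound and Borel–Cantelli give, almost surely for large $n$,

$$H_m(\hat\xi_n,\xi)\le n^{-1/2+\gamma}.\tag{13}$$

*Transfer to the posterior.* Under the prior, let $\Omega$ be the event that $\xi\in G$ and the orbit eventually enters $K$. At each fixed entrance time, the law of the state is absolutely continuous with respect to $\mu$. So (13) holds eventually, almost surely on $\Omega$.

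The infinite record determines $\Omega$ up to null sets. To see this, take a conditionally independent copy $(\xi',x_0')$ given the record. For either orbit, the empirical characteristic function of $(y_t,y_{t+1})$ at $s$ is asymptotically $e^{-\sigma^2|s|^2/2}$ times that of its consecutive states. This holds almost surely for almost every $s$, by the strong law and Fubini. On $\Omega$, both empirical pair laws therefore converge to the law of $(x,F_\xi(x))$ with $x\sim\mu$. The limit is supported on both polynomial graphs, so $\xi'=\xi$, and the second orbit also enters $K$.

If bounded variables $X_n$ converge almost surely to $X$, then $E[X_n\mid y_{<n}]\to E[X\mid y_{<\infty}]$ almost surely [27]. Apply this to the indicator that both $\Omega$ and (13) hold. For almost every $\xi\in G$, $P_\xi$-almost surely,

$$\Pi_n\big(\xi'\in G,\ H_m(\xi,\xi')\le2n^{-1/2+\gamma}\big)\to1.\tag{14}$$

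*Conclusion.* Every $\xi'\in G$ has support $S$, and Proposition 3.3(a) gives the coefficient bound. We may take $L_n$ maximal, so that $L_n\asymp\log n$ by (5). Suppose the symbols differ by time $L_n$. Apply Proposition 3.3(b) with $\varepsilon'\ll\gamma$ and $\delta=e^{-\lambda L_n/(1-\varepsilon')}$. With (10), it gives
$$H_m^2\ge e^{-C\varepsilon'L_n}/N(L_n)\ge e^{(\varepsilon-C\varepsilon')L_n}/n.$$
For small $\gamma$, this contradicts the bound in (14). ∎

### Part (ii)

We may decrease $\varepsilon$, and split $G$ so that $|\lambda-\lambda_0|\le\varepsilon/100$ for a constant $\lambda_0$. By (5), $L_n\ge b\log n$. Let $G_L=\{\xi\in G:L_n(\xi)=L\}$. Cut each line parallel to $e$ into cells of length $\Delta=e^{-(\lambda_0-\varepsilon/2)L}$.

By (10), $nh_\xi(\Delta)\le e^{-0.4\varepsilon L}$ on $G_L$. By Proposition 3.3(c), all points of $G_L$ in one cell have data laws within $e^{-\varepsilon L/6}$ in total variation. By Lemma 3.2, those with any prescribed first $L$ symbols form a set of diameter at most $e^{-\varepsilon L/4}\Delta$.

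Replace all data laws in the cell by one of them. The integral of the success probability over the part of $G_L$ in the cell is then at most $2e^{-\varepsilon L/6}\Delta$. Sum over cells, integrate over lines, and sum over $L\ge b\log n$. The integral over $G$ tends to zero. Finitely many sets $G$ cover a bounded set of chaotic vectors up to arbitrarily small measure. ∎

## Appendix F. Proof of Theorem 4.1

The first inequality is (5). For the others, take $L=(1-\varepsilon)T/\lambda-O(1)$. Let $Q$, with density $q$, be the law of independent $y_t\sim\mathcal N(c_t,\sigma^2)$, $0\le t<L$. By Lemma B.1,

$$q(y)/2\le p(y\mid x_0)\le2q(y)\qquad\text{on }\mathcal C_\delta,\text{ if }\max_t|y_t|\le T.\tag{15}$$

Let $p_M$ be the stationary density of $M$ observations, and put $i_M=\log(p(y\mid x_0)/p_M(y))$. The ergodic theorem for densities [28] gives $i_M/M\to\mathcal I$ in $L^1$.

For fixed $M$, the points $c_{kM}$ are equidistributed for $\mu$. Indeed, any limit of their empirical laws is $F^M$-invariant and at most $M\mu$, and $\mu$ is ergodic for $F^M$.

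### The upper bound

Put $\mathcal I_*=\min(\mathcal I,\lambda/2)$. We construct an event $\mathcal T$ of the observations with

$$Q(\mathcal T)\to1,\qquad P(\mathcal T)\le e^{-(\mathcal I_*-C\varepsilon)L}.\tag{16}$$

This suffices, because Cauchy–Schwarz and (15) give
$$h(\delta)\ge P(\mathcal C_\delta\cap\mathcal T)^2/P(\mathcal T)\ge b\delta\,e^{(\mathcal I_*-C\varepsilon)L}.$$

*The event.* Take $\lceil\varepsilon^{-2}\rceil$ scales $M_1<M_2<\cdots$, with successive ratio $\lceil2/\varepsilon^2\rceil$ and $M_1$ large. At scale $M$, use the blocks $[kM,(k+1)M)$. For a block inside $[0,L)$, let $\Lambda_k$ be the ratio of its $Q$-density to $p_M$. Otherwise put $\Lambda_k=1$. Let $\mathcal T$ require, at every scale,
$$\sum_{\text{blocks in }[0,L)}(\mathcal IM-\log\Lambda_k)_+\le\varepsilon L.$$
Under $Q$, the terms are independent with bounded variances, and their means are a continuous function of $c_{kM}$. Equidistribution and the convergence of $i_M/M$ give $Q(\mathcal T)\to1$.

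Let $g_k(x)=E[\Lambda_k\mid x_{kM}=x]$, so that $\int g_k\,d\mu=1$. The partial derivatives of $\log\Lambda_k$ are bounded by $|K|/\sigma^2$. Two orbits in one lap of $F^M$ have a bounded sum of distances, by (1). So $g_k$ varies by a bounded factor on each lap, and

$$\sum_{\text{laps }V}|V|\sup_Vg_k\le C.\tag{17}$$

*Classes of orbits.* By (2), at a cost $e^{-\lambda L}$ we may start uniformly on $K$ at time $-CL$. Put
$$\tau(x)=\lfloor2(1-\varepsilon)\lambda^{-1}\log(1/|x-c|)\rfloor.$$
Scan forward. At a time $t<L$ outside earlier periods, start a *period* $[t,t+\tau)$ if $\tau=\tau(x_t)\ge\varepsilon M_1$. By Lemma B.1, the derivative across a period is at least $e^{(\lambda/2-C\varepsilon)\tau}$. After its first step, the orbit follows the kneading sequence and stays $e^{-o(\tau)}$ from $c$.

By (5), periods longer than $2L$ have total probability at most $e^{-\lambda L+o(L)}$. Discard them. Follow each other orbit until time $L$ or the end of its last period, whichever is later.

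The ranges $[\varepsilon M_i,M_i/\varepsilon]$ are disjoint. So each orbit has a scale $M$ at which periods with lengths in that range occupy at most $C\varepsilon^2L$ steps. Call a period *long* if its length is at least $\varepsilon M$. There are at most $C\varepsilon L/M$ long periods, and outside them $|x_t-c|\ge e^{-C\varepsilon M}$. Classify orbits by the scale, the final time and the positions of the long periods. For large $M_1$, there are at most $e^{\varepsilon L}$ classes.

*Counting.* Fix a class whose long periods have total length $L_1$. Call a block in $[-CL,L)$ *clean* if it meets no long period. The times in neither clean blocks nor long periods number at most $C\varepsilon L$, and form at most $C\varepsilon L/M$ stretches. Apply Lemma B.4 to those stretches and to the clean blocks. If the clean blocks start in laps $V_k$, the derivative along the whole orbit is at least
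$$e^{\lambda L_1/2-C\varepsilon L}\prod_k|V_k|^{-1}.$$

The laps and at most $C\varepsilon L$ further signs determine the full itinerary. The full iterate is injective for a given itinerary, so the corresponding initial points have probability at most the reciprocal of this bound. By (17),
$$E\Big[1_{\rm class}\prod_{\rm clean}\Lambda_k\Big]\le e^{-\lambda L_1/2+C\varepsilon L}.$$
On $\mathcal T$, the product is at least $e^{\mathcal I(L-L_1)_+-C\varepsilon L}$. Since $\lambda L_1/2+\mathcal I(L-L_1)_+\ge\mathcal I_*L$, Markov's inequality and summation over classes prove (16). ∎

### Strictness when $\mathcal I<\lambda/2$

Put $p^0(y)=\int_Kp(y\mid x)\,dx$. Up to negligible error, the filter at time zero is at least $1/B$ on $K$ and at most $B$ on $\mathcal C_\delta$. Hence (9), (11) and (15) give

$$h(\delta)\le B\delta^{1/2-\varepsilon}E_Q\min\{1,\sqrt\delta\,q/p^0\}+\text{negligible}.\tag{18}$$

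For a block $y$ of length $M$, define $\underline p(y)=\operatorname{ess\,inf}_K\mathcal A_y1_K$, with $\mathcal A_y$ as in Lemma C.2. Take $L$ to be a multiple of $M$. Then $p^0\ge|K|\prod_k\underline p(y^{(k)})$, where $y^{(k)}$ are the blocks. Since $\mathcal L^M1_K\ge C^{-M}$ on $K$,

$$\big|\log\big(p(y\mid x)/\underline p(y)\big)\big|\le C\sum_{t<M}(1+|y_t|)\qquad(x\in K).\tag{19}$$

We claim that $E\log(p_M/\underline p)\le o(M)$. Fix a small $\eta>0$ and put $g=\lfloor\eta M\rfloor$. By (4), intervals of length $r=e^{-b\eta M}$ cover $K$ in $g$ steps. The event
$$\rho(x_0)\le M,\qquad\operatorname{dist}(x_{M-g},\{c_1,\dots,c_{M+2}\})\ge4r$$
has probability tending to one. So, with probability tending to one, its conditional probability given the first $M-g$ observations $y'$ is at least $1/2$.

In that case, $\mathcal A_{y'}1_K\ge bp_{M-g}(y')/M$ at some point $a$ at distance at least $4r$ from those $c_j$. The pullbacks of $(a-4r,a+4r)$ meet neither $c$ nor $\partial K$. The distortion estimate in Lemma C.1 therefore gives, with probability tending to one,
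$$\mathcal A_{y'}1_K\ge e^{-o(M)}p_{M-g}(y')\quad\text{on }(a-r,a+r).$$
After $g$ more steps, $\underline p(y)\ge e^{-C\eta M}p_M(y)$ with probability tending to one. The bound (19) supplies uniform integrability. Letting $\eta\to0$ proves the claim.

Under $Q$, the block variables $\log(q/\underline p)$ are independent, with uniformly bounded exponential moments by (19). By equidistribution and the claim, their average mean converges to at most $M(\mathcal I+o_M(1))$. Fix $\mathcal I'\in(\mathcal I,\lambda/2)$ and then a large $M$. Chernoff's bound gives
$$Q(q/p^0>e^{\mathcal I'L})\le e^{-bL},$$
with $b>0$ independent of $\varepsilon$.

Since $\sqrt\delta\le e^{-\lambda L/2}$, the expectation in (18) is at most $e^{-bL}+e^{-(\lambda/2-\mathcal I')L}$. Taking $\varepsilon$ small gives $h(\delta)\le\delta^{1/2+b'}$ for some $b'>0$. ∎

## Appendix G. Proof of Corollary 5.1

By (5), Theorem 3.1(i) applies with $L_n=\lfloor0.9\lambda^{-1}\log n\rfloor$ and small $\varepsilon$. By (14), the posterior concentrates on a set $\mathcal S_n\subset G$ that shrinks to $\xi$ and whose members share $L_n$ symbols. By Lemma 3.2 and continuity of $v$, any two members at distance $O(n^{-1/2})$ differ by $o(n^{-1/2})$ in the direction $v$. Within any ball of radius $O(n^{-1/2})$, the set $\mathcal S_n$ therefore lies in a flat slab of thickness $o(n^{-1/2})$.

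The empirical law of $(y_t,y_{t+1})$ converges almost surely, with all moments, to a law with a positive density. By the Lindeberg central limit theorem, the bootstrap least-squares fit, centred and multiplied by $\sqrt n$, converges to a nonsingular Gaussian law. Whatever the translation, $\mathcal E_n$ thus gives vanishing mass to every $o(n^{-1/2})$-neighbourhood of $\mathcal S_n$. This excludes $\sqrt n\,\mathcal W_2(\mathcal E_n,\Pi_n)\to0$ along any subsequence. ∎
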